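# Constructive Training of Majority Networks with One or Two Hidden Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A majority network has all its weights in $\{-1,0,+1\}$ and all its thresholds in $\{\pm\frac12\}$. Mayoraz and Aviolat proved that a constructive training method realizes any coherent Boolean task of $p$ examples on such a network, with $O(p)$ layers of $O(p^2)$ units. They left open the existence of an energy function ensuring convergence with a single hidden layer. We give such an energy. When units are inserted two at a time, its minimization stops after $O(p\log^4p)$ units, whatever the number of inputs. A second method uses two hidden layers and $O(\sqrt p\log^{9/2}p)$ units. Both methods have randomized implementations running in expected polynomial time. In the worst case, both sizes are optimal up to logarithmic factors: the first among majority networks with one hidden layer, the second among majority networks of any depth.

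## 1 Introduction

A unit whose weights are $-1$, $0$ or $+1$, and whose threshold only breaks ties, is one of the cheapest that can be put on a chip. It is also hard to train with. Its hyperplane passes essentially through the centre of the cube, so it cannot in general cut one example away from the others, which is the step behind many convergence proofs for constructive methods.

Mayoraz and Aviolat [MA95] showed that a network of these *majority* units can nevertheless be grown until it realizes a given task. Their main result, Proposition 5.2, yields $O(p)$ layers of $O(p^2)$ units for $p$ examples. They regarded these bounds as loose. They also reported an unsuccessful search for a convergent method with one hidden layer, and in particular for an energy that decreases with each new hidden unit.

We keep their model and change the training criterion. For every coherent task of $p\ge2$ examples in $n$ Boolean inputs, we obtain the following upper bounds. The lower bounds concern the worst task of $p$ examples.

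| Hidden layers | Units sufficient | Units necessary |
|---|---|---|
| one | $O(p\log^4p)$ | $\Omega(p/\log p)$ |
| two or more | $O(\sqrt p\log^{9/2}p)$ | $\Omega(\sqrt p)$ |

The worst-case size of a majority network is thus determined at every depth, up to logarithmic factors. The examples need not be well separated or in general position. The first bound is reached by inserting two units at a time. With one unit at a time, we prove the weaker bound $O(p\sqrt{\min(n,p)}\log^{5/2}p)$.

Section 2 fixes the model, and section 3 develops the probabilistic tools. Section 4 places our methods among earlier ones. The two constructions are given in sections 5 and 6, and the lower bounds, which are standard counting arguments, in section 7.

## 2 Majority networks and pairs of units

Let $\mathbb B=\{-1,+1\}$. A *majority function* on $\mathbb B^n$ has the form $\operatorname{sgn}(w_0+w\cdot x)$, with $w\in\{0,\pm1\}^n$ and $w_0=\pm\frac12$. This class contains the constants and is closed under negation. A *majority network* is a feedforward network of units computing such functions, with at most one connection between two units. As in [MA95], distinct units may compute the same function. Our constructions connect consecutive layers only.

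A *coherent task* is a set $A\subset\mathbb B^n$ of $p\geq2$ distinct points with labels $b:A\to\mathbb B$. We may assume $n\le p$ [Bon72]. Indeed, select inputs one by one, each distinguishing two points that agree on all inputs selected before. This stops after at most $p-1$ selections, and the other inputs can be dropped.

Our basic block is the indicator of a hyperplane within a half of the cube:
$$g_{w,\varepsilon}(x)=\mathbf 1[x_1=\varepsilon\text{ and }w\cdot x=0],\qquad w\in\{0,\pm1\}^n,\ \varepsilon\in\mathbb B .$$

**Lemma 2.1** *Each of $2g_{w,\varepsilon}$ and $-2g_{w,\varepsilon}$ is the sum of two majority functions.*

**Proof:** If $\|w\|_1$ is odd, then $g_{w,\varepsilon}=0$ and two opposite constants will do. Otherwise $w\cdot x$ is always even. Replacing $w$ by $-w$ if necessary, assume $w_1\ne\varepsilon$. Then
$$\operatorname{sgn}(\tfrac12+w\cdot x+\varepsilon x_1)+\operatorname{sgn}(\tfrac12-w\cdot x)$$
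is a sum of two majority functions. It equals $0$ if $w\cdot x\ne0$, and $\varepsilon x_1+1$ otherwise. Negating both functions gives the other sign. △

Let $d$ be the Hamming distance. Since a central hyperplane containing $x$ also contains $-x$, we use as well
$$\delta(x,y)=\min\{d(x,y),d(x,-y)\},\qquad k(x,y)=(1+\delta(x,y))^{-1/2}.$$
The function $\delta$ satisfies the triangle inequality. The *crowding* of an example $a\in A$ is
$$\kappa(a)=\sum_{y\in A}k(a,y)\ \ge 1 .$$

We write $\lesssim$, $\gtrsim$ and $\asymp$ for comparisons up to absolute constants. In sections 3, 5 and 6 we replace $p$ by $\max(p,p_0)$ for a large absolute constant $p_0$, so that $|A|\le p$. We put $R=\lceil C_0\ln p\rceil$ and call a number *negligible* if its modulus is at most $p^{-20}$. The constant $C_0$ is large enough to make negligible the finitely many bounds of the form $p^{O(1)}e^{-cR}$ met below. The constants $C_0,C_1,\dots$ are chosen in that order, and $p_0$ last.

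## 3 Random Weights

Unless stated otherwise, $w$ has independent coordinates equal to $-1,0,+1$ with probabilities $\frac14,\frac12,\frac14$. Equivalently, $w_i=(\sigma_i+\sigma_{n+i})/2$ with $\sigma$ uniform in $\mathbb B^{2n}$. Thus $\mathbb E e^{\mathrm i\theta w_i}=\cos^2(\theta/2)$. A sum $\Sigma_j$ of $j$ such weights satisfies
$$\Pr(\Sigma_j=s)\le\binom{2j}{j}4^{-j}\le\frac1{\sqrt{1+j}},\qquad \Pr\big(|\Sigma_j|>t\sqrt j\big)\le2e^{-t^2}.\tag{1}$$
The second bound is Hoeffding's inequality.

**Lemma 3.1** *For $x,y,z\in\mathbb B^n$ and every integer $s$:*

*(a) $\Pr(w\cdot x=s)\le n^{-1/2}$;*

*(b) $\Pr(w\cdot x=0,\ w\cdot y=s)\lesssim n^{-1/2}k(x,y)$;*

*(c) $\Pr(w\cdot x=w\cdot y=0,\ w\cdot z=s)\lesssim n^{-1/2}k(x,z)\big(k(y,z)+k(x,y)\big)$.*

**Proof:** Part (a) follows from (1). In (b), the two equations determine the sums of $w_ix_i$ over the coordinates where $x,y$ agree and where they differ. These sums are independent, and (1) applies.

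For (c), group the coordinates according to $(x_iz_i,y_iz_i)$ into four blocks, of sizes $n_1\ge n_2\ge n_3\ge n_4$. Any three of the four vectors $(1,\pm1,\pm1)$ are linearly independent. Hence, given the sum of $w_iz_i$ over the smallest block, the equations determine the other three block sums. The probability is therefore $\lesssim (n(1+n_2)(1+n_3))^{-1/2}$.

The three $\delta$-distances between $x,y,z$ are $n_3+n_4$, $n_2+n_4$ and $\min(n_2+n_3,n_1+n_4)$. All are at most $2n_2$, and the smallest is at most $2n_3$. So the probability is $\lesssim n^{-1/2}k_1k_2$, where $k_1$ is the largest of the three values of $k$ and $k_2$ is either of the other two. We can always arrange that one factor is $k(x,z)$. △

The characters $\chi_x(w)=\prod_{i:w_i\ne0}x_i$ depend only on the support of $w$, which is a uniform random set. They are orthonormal, and
$$\chi_x\chi_y=(-1)^{(w\cdot x-w\cdot y)/2}.\tag{2}$$

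For an integer $S\ge0$, define the *window* $\phi_S(s)=\Pr(|s+\Sigma_R|\le S+R)$ on the integers. It takes values in $[0,1]$, equals $1$ for $|s|\le S$, vanishes for $|s|>S+2R$, and has sum $2S+2R+1$. Being a convolution, it satisfies
$$\phi_S(s)=\int_{-\pi}^{\pi}\hat\phi_S(\theta)e^{\mathrm i\theta s}\frac{d\theta}{2\pi},\qquad|\hat\phi_S(\theta)|\le(2S+2R+1)\cos^{2R}(\theta/2).\tag{3}$$
Distant characters remain almost orthogonal in the presence of windows.

**Lemma 3.2** *Let $d(x,y)>R$. Let $F$ be a product of at most four factors $\phi_{S_j}(w\cdot u^j)$, with $S_j\le p$ and $u^j\in\{0,\pm1\}^n$. Then $\mathbb E[F\chi_x\chi_y]$ is negligible.*

**Proof:** Expand the windows by (3). For fixed frequencies $\theta_j$, the expectation is a product over the coordinates of factors in $[0,1]$. A coordinate with $x_i\ne y_i$ contributes $\sin^2(\frac12\sum_j\theta_ju^j_i)$. If all $|\theta_j|\le\pi/8$, this is at most $\frac12$. Otherwise one of the bounds (3) contains a factor at most $\cos^{2R}(\pi/16)$. The total is at most $(5p)^4\max\{2^{-R},\cos^{2R}(\pi/16)\}$. △

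The next lemma compensates for the missing thresholds. For a function $r:\mathbb B^n\to\mathbb R$, put
$$X_s(w)=\sum_xr(x)\,\mathbf 1[w\cdot x=s].$$
Our blocks give access to $X_0$ only, but $X_0$ dominates the other $X_s$, even locally. We write $\mathbb E[F;\Gamma]$ for $\mathbb E[F\mathbf 1_\Gamma]$.

**Lemma 3.3** *Suppose that $r$ is even, that is, $r(-x)=r(x)$. For $z\in\mathbb B^n$ and integers $s$ and $t\ge0$,*
$$\mathbb E\big[X_s^2;\ |w\cdot z|\le t\big]\le\mathbb E\big[X_0^2;\ |w\cdot z|\le t+|s|\big].$$

**Proof:** Since $X_s=X_{-s}$, assume $s\ge0$. View functions of $w$ as functions of $\sigma\in\mathbb B^{2n}$, and let $P$ be the operator averaging over the $2n$ neighbours of $\sigma$. For fixed $x$, let $F_s=\mathbf 1[w\cdot x=s]+\mathbf 1[w\cdot x=-s]$. Counting neighbours gives
$$2n\,PF_s=(n+s+1)F_{s+1}+(n-s+1)F_{s-1}.$$
As $F_{-1}=F_1$, induction yields a polynomial $Q_s$ of degree at most $s$, independent of $x$, with $F_s=Q_s(P)F_0$. Summing against $r$ gives $X_s=Q_s(P)X_0$.

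Next, write $\mathbf 1[w\cdot x=s]=\int_{-\pi}^\pi e^{\mathrm i\theta(w\cdot x-s)}d\theta/2\pi$ and expand in monomials of $\sigma$. The coefficient in $F_s$ of a monomial of even degree $j$ is
$$\pm\frac1\pi\int_{-\pi}^{\pi}\cos(s\theta)\cos^{2n-j}(\theta/2)\sin^j(\theta/2)\,d\theta,$$
with a sign independent of $s$. Its modulus is largest, and non-zero, at $s=0$. The monomials form an orthonormal eigenbasis of $P$. Hence $Q_s(P)$ has $L^2$ norm at most $1$ on even functions of $\sigma$.

Apply this to the even function $X'=X_0\mathbf 1[|w\cdot z|\le t+s]$. Flipping one coordinate of $\sigma$ changes $w\cdot z$ by $1$. Therefore $Q_s(P)X'=X_s$ wherever $|w\cdot z|\le t$, and the claim follows. △

The polynomials $Q_s$ come from the classical Krawtchouk recurrence. The use of a bounded polynomial of a random walk as a local operator goes back at least to Carne [Car85].

## 4 Earlier Constructions

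### 4.1 One hidden layer

With free thresholds, $O(p)$ hidden units trivially suffice. With real weights, Baum [Bau88] needs only $O(\lceil p/n\rceil)$ for points in general position. He uses two units to form a thin slab, as we do in Lemma 2.1.

For majority networks, Mayoraz [May96] proved that one hidden layer can compute every Boolean function. Bare convergence of a greedy method can be deduced from this by boosting [FS97]. A routine argument through parity functions, in the manner of [BS92], gives $O(np\log p)$ units, which may be of order $p^2\log p$. We know of no earlier bound that is nearly linear in $p$ for all $n$.

Our energy is the exponential loss of [FS97] with a different scale for each example. Related iterative constructions exist for rectified linear units with real weights. Bresler and Nagaraj [BN20] use a Fourier expansion of the residual and need $p/\Delta^4$ units, up to logarithms, for points of the unit ball at mutual distance at least $\Delta$. On the normalized cube, $\Delta$ can be as small as $2/\sqrt n$. Bubeck et al. [BELM20] add pairs of nearly equal units, assuming well dispersed data.

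### 4.2 Several hidden layers

Vershynin [Ver20] memorizes well separated points with three hidden layers of real-weighted threshold units, using $\sqrt p$ units up to logarithms. Rajput et al. [RSPK21] relax the separation. On the cube their result gives $O(\sqrt p\log^2p)$ units, with up to logarithmically many layers, Gaussian weights in the first layer and integer weights afterwards. The networks of Dirksen et al. [DFG23] have two hidden layers, real weights, and widths governed by the geometry of the two classes. Harel et al. [HHV+24] use binary weights and integer thresholds and optimize the number of weights. Their networks have depth 14 and width $p^{3/4}\log^{O(1)}p+O(n\log p)$.

Section 6 reaches the exponent $\frac12$ with majority units and with two hidden layers, the least number for which this is possible. Its logarithmic factor is larger than that of [RSPK21]. We borrow from [Ver20] the scheme of training each unit of the last hidden layer on one batch of examples with random signs.

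## 5 Construction of a Single Hidden Layer

### 5.1 An energy adapted to the crowding

All hidden units are connected to the output with weight $+1$. Let $2v(x)$ be the sum of their outputs, so that $v=0$ initially. By Lemma 2.1, inserting a pair of units can replace $v$ by $v\pm g_{w,\varepsilon}$.

A crowded example is often disturbed by pairs meant for its neighbours, so it needs a larger margin than an isolated one. We therefore set
$$\mathcal E=\sum_{a\in A}\exp\Big(-\frac{b(a)v(a)}{M_a}\Big),\qquad M_a=\sqrt{\Lambda\kappa(a)},\qquad\Lambda=C_2R^{7/2}.\tag{4}$$
Initially $\mathcal E\le p$. Once $\mathcal E<1$, every integer $b(a)v(a)$ is positive, and the network realizes the task.

### 5.2 Where to look for a hyperplane

Let $r\ne0$ be an even function supported in $A\cup-A$. Put $D_0=C_1R$, with $C_1$ a large integer, and
$$H=\max_{z\in A,\ D\ge D_0}\ \frac1{\sqrt D}\sum_{x:\,d(x,z)\le D}r(x)^2,\tag{5}$$
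where $D$ is an integer. Hyperplanes passing near the maximizing ball are well correlated with $r$, whatever the signs of $r$.

**Lemma 5.1** *There are $z\in A$ and an integer $S\geq1$ such that, with $h=\min(1,S/\sqrt n)$, the event $\Gamma=\{|w\cdot z|\le9S\}$ satisfies*
$$\Pr(\Gamma)\asymp h,\qquad\mathbb E[X_0^2\mid\Gamma]\gtrsim HR^{-3/2}.$$

**Proof:** Let $(z,D)$ attain (5). Let $B$ and $B'$ be the balls of centre $z$ and radii $D$ and $D+R$. Scale $r$ so that $\sum_Br^2=1$, and thus $H=D^{-1/2}$. A ball of radius $p$ is the whole cube, so maximality gives
$$D\le p,\qquad\|r\|_1^2\le2p\|r\|_2^2\le 2p^{3/2}\le p^2,\qquad\sum_{B'\setminus B}r^2\le R/D\le1/C_1.\tag{6}$$
Take $S=\lceil\sqrt{DR}\,\rceil$. Then $R\le S\le p/4$ and $h\ge p^{-1/2}$.

Put $\omega=\phi_S(w\cdot z)$, which vanishes for $|w\cdot z|>3S$. Given the support $T$ of $w$, the potential $w\cdot z$ is a sum of $|T|$ independent signs. The usual binomial estimates give $\mathbb E[\omega\mid T]\gtrsim h$ for every $T$. They also give $\mathbb E[\omega\mid T]\lesssim h$, unless $n>S^2$ and $|T|<n/4$. This exception has probability at most $e^{-R/8}$, which is negligible. The lower estimate and Lemma 3.1(a) show that $\Pr(\Gamma)\asymp h$.

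Use the inner product $\langle F,G\rangle=\mathbb E[\omega FG]$ and its seminorm, and define
$$\Phi=\sum_xr(x)\phi_{4S}(w\cdot x)\chi_x,\qquad\Psi=\sum_{x\in B}r(x)\chi_x,\qquad\Psi'=\sum_{x\in B'\setminus B}r(x)\chi_x .$$
We estimate $\|\Phi\|$ from both sides.

*Step 1: lower bound.* The functions $\Psi,\Psi'$ depend only on $T$. Orthonormality and (6) give
$$\|\Psi\|^2\gtrsim h,\qquad\|\Psi'\|^2\lesssim h/C_1+p^{-18},$$
with constants independent of $C_1$. Fix $C_1$ so that $\|\Psi'\|\le\frac14\|\Psi\|$.

Now expand $\langle\Phi,\Psi\rangle$ over the pairs $(x,y)$ with $y\in B$. If $x\notin B'$, then $d(x,y)>R$, and the expectation for this pair is negligible by Lemma 3.2. If $x\in B'$, then (1) gives $|w\cdot x-w\cdot z|\le S$ except with probability at most $2e^{-R/8}$. Outside this exception, $\omega\,\phi_{4S}(w\cdot x)=\omega$. Using (6) to sum the errors,
$$\langle\Phi,\Psi\rangle\ge\langle\Psi+\Psi',\Psi\rangle-p^{-18}\ge\tfrac12\|\Psi\|^2 .$$
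By the Cauchy–Schwarz inequality, $\|\Phi\|^2\ge\frac14\|\Psi\|^2\gtrsim h$.

*Step 2: upper bound.* We have
$$\|\Phi\|^2=\sum_{x,y}r(x)r(y)\,\mathbb E\big[\omega\,\phi_{4S}(w\cdot x)\phi_{4S}(w\cdot y)\chi_x\chi_y\big].$$
Insert the factor $\phi_R(w\cdot(x-y)/2)$ into each expectation. If $d(x,y)\le R$, this factor is identically $1$. Otherwise the expectation is negligible both before and after the insertion, by Lemma 3.2. By (2), $\|\Phi\|^2$ is therefore within $2p^{-18}$ of
$$\mathbb E\Big[\omega\sum_{s\equiv s'\ (\mathrm{mod}\ 2)}(-1)^{(s-s')/2}\,\phi_R\Big(\frac{s-s'}2\Big)\,\phi_{4S}(s)X_s\;\phi_{4S}(s')X_{s'}\Big].$$
The symmetric matrix with entries $\pm\phi_R((s-s')/2)$ has absolute row sums at most $4R+1$, which bounds its norm. Moreover $\phi_{4S}(s)=0$ for $|s|>6S$. Lemma 3.3 now gives
$$\|\Phi\|^2-2p^{-18}\le(4R+1)\sum_{|s|\le6S}\mathbb E\big[X_s^2;\ |w\cdot z|\le3S\big]\lesssim RS\;\mathbb E[X_0^2;\Gamma].$$

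Together, the two steps yield $\mathbb E[X_0^2\mid\Gamma]\gtrsim1/(RS)\gtrsim HR^{-3/2}$. △

### 5.3 Convergence

**Lemma 5.2** *There is a number $\gamma\asymp1/(pR^3)$ with the following property. For any current $v$, draw $w$ at random, and draw $\varepsilon$ and a sign uniformly. With probability $\gtrsim\gamma^2/\sqrt p$, replacing $v$ by $v\pm g_{w,\varepsilon}$ multiplies $\mathcal E$ by at most $1-\gamma$.*

**Proof:** Let $e_a$ be the term of $a$ in (4). Consider a value of $\varepsilon$ for which $A_\varepsilon=\{a\in A:a_1=\varepsilon\}$ carries at least half of $\mathcal E$. Define
$$r(a)=r(-a)=b(a)e_a/M_a\qquad(a\in A_\varepsilon),$$
and $r=0$ elsewhere. This is consistent because $A_\varepsilon$ contains no opposite points. Take $H,z,S,h,\Gamma$ from Lemma 5.1.

We have $M_a\ge1$, and $e^t\le1+t+t^2$ for $|t|\le1$. Hence the better of the two signs lowers $\mathcal E$ by at least $\frac12|X_0|-Y$, where
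$$Y(w)=\sum_{a\in A_\varepsilon}y_a\mathbf 1[w\cdot a=0],\qquad y_a=|r(a)|/M_a .$$

We need two estimates, valid for every $u\in A$:
$$\sum_{a\in A_\varepsilon}r(a)^2k(a,u)\lesssim HR,\qquad\sum_{a\in A}\frac{k(a,u)}{\kappa(a)}\lesssim R.\tag{7}$$
By evenness, the first sum is at most $\sum_xr(x)^2(1+d(x,u))^{-1/2}$. By (5), the ball of radius $D_0$ contributes at most $H\sqrt{D_0}$ to it. Each of the $O(R)$ shells $2^jD_0<d(x,u)\le2^{j+1}D_0$ contributes at most $\sqrt2H$.

For the second sum, consider the $N_j$ examples with $2^j\le1+\delta(a,u)<2^{j+1}$. By the triangle inequality, each has $\kappa(a)\ge N_j2^{-j/2-1}$. Together they contribute at most $2$, and there are $O(R)$ values of $j$. This proves (7).

Let $U=\max_{u\in A}\sum_ay_ak(a,u)$. The Cauchy–Schwarz inequality and (7) give $U^2\lesssim HR^2/\Lambda$. Furthermore,
$$\mathbb E[Y^2;\Gamma]\lesssim h\sum_{a,a'}y_ay_{a'}\,k(a,z)\big(k(a',z)+k(a,a')\big)\le2hU^2 .$$
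For $S\le\sqrt n$, the first inequality is Lemma 3.1(c) summed over $|s|\le9S$. For $S>\sqrt n$, it follows from Lemma 3.1(b), since $h=1$ and $n^{-1/2}\lesssim k(a,z)$.

Thus $\mathbb E[Y^2\mid\Gamma]\lesssim HR^{-3/2}/C_2$. No constant so far depends on $C_2$, so Lemma 5.1 lets us fix $C_2$ with $\mathbb E[Y^2\mid\Gamma]\le\frac1{16}\mathbb E[X_0^2\mid\Gamma]$. Put $G=\max(0,\frac12|X_0|-Y)$. The triangle inequality in $L^2$ gives
$$\mathbb E[G^2\mid\Gamma]\ge\tfrac1{16}\mathbb E[X_0^2\mid\Gamma]\gtrsim HR^{-3/2}.$$

It remains to compare $H$ with $\mathcal E$. By the Cauchy–Schwarz inequality and the first estimate of (7), summed over $u\in A$,
$$\frac{\mathcal E^2}4\le\Big(\sum_{a\in A_\varepsilon}|r(a)|M_a\Big)^2\le p\Lambda\sum_{a\in A_\varepsilon}r(a)^2\kappa(a)\lesssim p^2R^{9/2}H .$$
So $\mathbb E[G^2\mid\Gamma]\ge2\gamma^2\mathcal E^2$ for a suitable $\gamma\asymp1/(pR^3)$. Since the energy stays positive, $G\le\mathcal E$. Consequently $\Pr(G\ge\gamma\mathcal E)\ge\gamma^2\Pr(\Gamma)\gtrsim\gamma^2/\sqrt p$. The right $\varepsilon$ and the right sign are drawn with probability at least $\frac14$. △

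**Proposition 5.3** *For every coherent task of $p$ examples, inserting at each step the pair of units that minimizes (4) produces a majority network that realizes the task with one hidden layer of $O(p\log^4p)$ units. A network with the same bound can be found in expected time polynomial in $n$ and $p$.*

**Proof:** By Lemma 5.2, the best pair multiplies $\mathcal E$ by at most $1-\gamma$. Hence $\mathcal E<1$ after $O(\gamma^{-1}\log p)=O(p\log^4p)$ steps.

For the second statement, draw pairs as in Lemma 5.2 and compute the ratio of the new energy to the old one to within $\gamma/4$. Accept a pair when the computed ratio is at most $1-\gamma/2$. An acceptance takes $O(\sqrt p/\gamma^2)$ draws on average, and it multiplies $\mathcal E$ by at most $1-\gamma/4$. △

### 5.4 One unit or two?

Pairs are efficient because their two outputs cancel on most points. The question in [MA95] concerns an energy that decreases with every single unit. Lemma 5.1 also provides one, with a larger bound on the size.

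**Proposition 5.4** *Consider a coherent task of $p$ examples, with the inputs reduced so that $n\le p$. Let $V$ be the sum of the hidden outputs. There is an $\eta$ of order $p^{-1/2}n^{-1/4}\log^{-3/4}p$ such that some single new unit always multiplies*
$$\mathcal E'=\sum_{a\in A}e^{-\eta b(a)V(a)}$$
*by at most $1-\eta^2$. Minimizing $\mathcal E'$ unit by unit realizes the task with $O(p\sqrt n\log^{5/2}p)$ hidden units.*

**Proof:** Let $e_a$ be the terms of $\mathcal E'$. Choose $A_\varepsilon$ as before, and put $r(\pm a)=b(a)e_a$ on it. We have $D_0=O(n)$ because $|A|\le2^n$. A ball covering the cube then shows that $H\gtrsim\mathcal E'^2/(p\sqrt n)$.

By Lemma 5.1, some $w$ has $|X_0(w)|\ge4\eta\mathcal E'$, for a suitable $\eta\le1$ of the stated order. Now $X_0(w)=\sum_{a\in A}b(a)e_a\cdot2g_{w,\varepsilon}(a)$. By Lemma 2.1, some majority function $f$ satisfies $\sum_ab(a)e_af(a)\ge2\eta\mathcal E'$. Its insertion multiplies $\mathcal E'$ by at most $1-2\eta^2+\eta^2$. After $O(\eta^{-2}\log p)$ steps, $\mathcal E'<1$. △

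## 6 Construction of Two Hidden Layers

The first layer now consists of random pairs, drawn without looking at the labels. Each unit of the second layer recognizes a whole batch of positive examples, and the output is the disjunction of these units.

### 6.1 Isolating an example

No single hyperplane need isolate an example, but a signed average of hyperplanes passing close to it does.

**Lemma 6.1** *For every $a\in\mathbb B^n$ there is a function $c_a(w)$, computable in polynomial time, with $|c_a(w)|\lesssim\sqrt n\,\mathbf 1[|w\cdot a|\le4R]$, such that for every $x\in\mathbb B^n$ the difference*
$$\mathbb E[c_a;\ w\cdot x=0]-\mathbf 1[x=\pm a]$$
*is negligible.*

**Proof:** For even $j$, let $\rho_j=\binom j{j/2}2^{-j}\gtrsim(1+j)^{-1/2}$. Given the support of $w$, the event $w\cdot x=0$ has probability $\rho_{\|w\|_1}$ if $\|w\|_1$ is even, and $0$ otherwise. Put
$$c_a(w)=2(-1)^{w\cdot a/2}\,\phi_{2R}(w\cdot a)/\rho_{\|w\|_1}$$
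for even $\|w\|_1$, and $c_a(w)=0$ otherwise. The bound on $|c_a|$ is clear. Replacing $x$ by $-x$ if necessary, assume $d(a,x)\le n/2$.

*Case 1: $d(a,x)\le R$.* When $w\cdot x=0$, we have $|w\cdot a|\le2R$. The window then equals $1$, and the sign equals $\chi_a\chi_x$ by (2). The expectation is exactly
$$2\,\mathbb E\big[\chi_a\chi_x;\ \|w\|_1\text{ even}\big]=\mathbb E[\chi_a\chi_x]+\mathbb E[\chi_a\chi_{-x}]=\mathbf 1[x=\pm a].$$

*Case 2: $d(a,x)>R$.* The Beta integral gives $1/\rho_j=(j+1)\int_0^1\tau^j\,d\beta$, where $\tau=2\sqrt{\beta(1-\beta)}\in[0,1]$. Expand the window and the indicator of $w\cdot x=0$ in Fourier integrals. The expectation becomes an average, over $\beta,\theta,\theta'$, of
$$2\hat\phi_{2R}(\theta)\;\mathbb E\big[(1+\|w\|_1)\,\tau^{\|w\|_1}e^{\mathrm i(\pi/2+\theta)w\cdot a+\mathrm i\theta'w\cdot x}\big].$$
Without the factor $1+\|w\|_1$, the last expectation is a product over the coordinates. Coordinate $i$ contributes $\frac12(1-\tau\sin(\theta+\theta'a_ix_i))\in[0,1]$. Each of the two signs of $a_ix_i$ occurs more than $R$ times. The two corresponding factors have sum $1-\tau\sin\theta\cos\theta'$, so one of them is at most $\frac34$ when $|\theta|\le\pi/6$.

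Writing $1+\|w\|_1=1+\sum_i|w_i|$ gives $n+1$ such products. In each, at most one factor is replaced, by a number of modulus at most $1$. For $|\theta|>\pi/6$ we use (3) instead. The result is at most
$$2(n+1)(6R+1)\max\{(3/4)^R,\cos^{2R}(\pi/12)\},$$
which is negligible. △

### 6.2 Convergence

We use Bernstein's inequality in the following form. A sum of independent centred variables, each bounded by $\beta$ and of total variance at most $s^2$, has modulus $O(s\sqrt R+\beta R)$ with probability at least $1-2e^{-R}$.

**Proposition 6.2** *Let $\sqrt{\min(n,p)}\le L\le p$. Every coherent task of $p$ examples in $n$ inputs is realized by a majority network with two hidden layers, of $O(L\log^{9/2}p)$ and $O((p/L)\log^2p)$ units. The network can be found in expected time polynomial in $n$ and $p$. In particular, $O(\sqrt p\log^{9/2}p)$ units suffice.*

**Proof:** Round $L$ up to an integer and put $q=L/p$. After the reduction of the inputs, $L\ge\sqrt n$.

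*Step 1: the first layer.* Define
$$\lambda(w)=\frac Rq+\sum_{y\in A}\frac R{R+|w\cdot y|},\qquad Z=\mathbb E\lambda\lesssim\frac{pR^2}{\sqrt n},$$
where the estimate follows from Lemma 3.1(a). Draw $m=\lceil C_4LR^{9/2}\rceil$ independent vectors $w^1,\dots,w^m$ with density $\lambda/Z$ relative to the law of $w$. As $1\le\lambda\le2pR$, rejection sampling does this in expected polynomial time. The first layer contains the pairs for $2g_{w^j,+1}$ and $2g_{w^j,-1}$, together with $m$ constant units of output $+1$.

Call $w$ *regular* if $\min_\pm|w\cdot(a\pm y)|\le2\sqrt{R\,\delta(a,y)}$ for all $a,y\in A$. By (1), under the original law this fails with probability at most $2p^2e^{-R}$. If $w$ is regular and $|w\cdot a|\le4R$, then $R+|w\cdot y|\le7R/k(a,y)$ for all $y\in A$, and so
$$\lambda(w)\ge\tfrac17\big(\kappa(a)+R/q\big).\tag{8}$$

*Step 2: groups and batches.* Sort the positive examples by their first coordinate $\varepsilon$ and by the power of two $K$ for which $K\le\kappa(a)+R/q<2K$. There are $O(R)$ groups. Fix a non-empty group $A'$, and note that $qK\ge R/2$ and $K\le2pR$.

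For $x\in A$, let $a^*\in A'$ be nearest to $x$ for $\delta$. Then $\delta(a^*,a)\le2\delta(x,a)$ for all $a\in A'$, whence
$$\sum_{a\in A'}k(a,x)\le\sqrt2\,\kappa(a^*)\lesssim K.\tag{9}$$

For $a\in A'$, draw independent variables $\xi_a$ equal to $+1$ or $-1$ with probability $q/2$ each, and to $0$ otherwise. Put $\xi_x=0$ for $x\in A\setminus A'$. The *batch* is $\{a:\xi_a=1\}$. Let
$$c=\sum_{a\in A'}\xi_ac_a,\qquad N(w)=|\{a\in A':|w\cdot a|\le4R\}|\le5\lambda(w).$$
For each fixed $w$, Bernstein's inequality shows that, for an absolute constant $C$,
$$|c(w)|\le C\sqrt n\,\big(\sqrt{RqN(w)}+R\big)\tag{10}$$
with probability at least $1-2e^{-R}$ over $\xi$.

Let $\tilde c(w)=c(w)$ if $w$ is regular and (10) holds, and $\tilde c(w)=0$ otherwise. Since always $|c|\lesssim p\sqrt n$, the mean of $|c-\tilde c|$ over $\xi$ and $w$ is negligible. By Markov's inequality and Lemma 6.1, with probability at least $1-p^{-10}$ over $\xi$,
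$$\big|\mathbb E_w[\tilde c(w)g_{w,\varepsilon}(x)]-\xi_x\big|\le\tfrac18\qquad\text{for all }x\in A.\tag{11}$$
Here the condition $x_1=\varepsilon$ in $g_{w,\varepsilon}$ eliminates the points $x=-a$. Fix such a $\xi$.

*Step 3: a unit for the batch.* If $\tilde c(w)\ne0$, then $\lambda(w)\ge K/7$ by (8). From (10), $N\le5\lambda$ and $q\lambda\ge R$ we also get $|\tilde c|\lesssim\sqrt{nRq\lambda}$. Therefore
$$\frac{Z|\tilde c(w)|}{\lambda(w)}\le W:=\Big\lceil C_3\,pR^{5/2}\sqrt{q/K}\,\Big\rceil .$$
The number inside the ceiling is at least $1$, because $q\ge1/p$ and $K\le2pR$. Thus $t=m/W$ satisfies $t\le m$ and $t\gtrsim C_4R^2\sqrt{qK}$.

Independently for each $j$, let $u_j$ be the sign of $\tilde c(w^j)$ with probability $Z|\tilde c(w^j)|/(W\lambda(w^j))$, and $0$ otherwise. Put
$$V(x)=\sum_{j=1}^mu_j\,g_{w^j,\varepsilon}(x).$$
Over the choice of the $w^j$ and $u_j$, the terms are independent and bounded by $1$. Their sum has mean $t\,\mathbb E_w[\tilde c\,g_{w,\varepsilon}(x)]$ and variance at most $t\,\mathbb E_w[|\tilde c|;\,w\cdot x=0]$.

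Lemma 3.1(b) and (9) give $\mathbb E[N;\,w\cdot x=0]\lesssim RK/\sqrt n$. With Lemma 3.1(a) and the Cauchy–Schwarz inequality, this yields $\mathbb E[\sqrt N;\,w\cdot x=0]\lesssim\sqrt{RK/n}$. By (10), the variance is
$$\lesssim t\big(R\sqrt{qK}+R\big)\lesssim tR\sqrt{qK}.$$
Bernstein's inequality now bounds the deviation of $V(x)$ from its mean by $O\big((tR^2\sqrt{qK})^{1/2}+R\big)$. This is at most $t/8$ if $C_4$ is large. Together with (11), it gives
$$|V(x)-t\xi_x|\le t/4\qquad\text{for all }x\in A,$$
except with probability at most $2pe^{-R}$.

Connect a new unit with weight $u_j$ to both units of the pair for $2g_{w^j,\varepsilon}$, and with weight $-1$ to $\lfloor t\rfloor$ constant units. With threshold $-\frac12$, it outputs $+1$ exactly when the integer $2V(x)$ exceeds $t$. Among the points of $A$, this happens exactly on the batch.

*Step 4: the output.* For each group, build $\lceil R/q\rceil$ such units from independent batches, all on the same first layer. Their total number is $m'=O(R^2/q)$. A given positive example lies in no batch with probability at most $e^{-R/2}$. By the union bound, with probability at least $\frac12$ all the units are correct and the batches cover the positive examples.

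Add $m'$ constant units of output $+1$ to the second layer. An output unit with all weights $+1$ and threshold $-\frac12$ then computes the disjunction of the $m'$ batch units. Finally, test the network on $A$ and start again if it fails. The last assertion is the case $L=\sqrt p$. △

## 7 Can the Networks Be Smaller?

**Proposition 7.1** *For every $p\geq2$ there are coherent tasks of $p$ examples that require $\Omega(p/\log p)$ units in a majority network with one hidden layer. There are also such tasks that require $\Omega(\sqrt p)$ units in a majority network of any depth.*

**Proof:** Fix $p$ points of $\mathbb B^n$, with $n=\lceil\log_2p\rceil$. They have $2^p$ labellings. A smaller network can be padded with unused units, so it suffices to count networks of an exact size.

There are at most $(2\cdot3^n)^m\cdot2\cdot3^m$ networks with one hidden layer of $m$ units. If they realize all labellings, then $m\gtrsim p/\log p$. Listing the units in topological order, there are at most $(2\cdot3^{n+m})^m$ networks of $m$ units and arbitrary depth. If they realize all labellings, then $m\gtrsim\sqrt p$. △

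## 8 Conclusions

Constructive training of a majority network does not require a growing number of layers. One hidden layer of nearly linear size can be built by lowering an explicit energy. A second hidden layer brings the size down to about $\sqrt p$, and further layers can save only logarithmic factors in the worst case.

We have not determined the exact powers of $\log p$, and our constants are far from practical. The results concern the exact realization of the task and make no claim about generalization. It also remains open whether minimizing an energy over one unit at a time can reach nearly linear size independently of $n$.
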